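# The Computational Price of Low Rank in Matrix Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a low-rank matrix bandit, the mean reward is linear in an unknown $d\times d$ matrix of rank $r$. Regret $\widetilde O(d^{3/2}\sqrt{rT})$ is attainable in exponential time, but the guarantees of efficient low-rank algorithms deteriorate with the conditioning of the arm set or of the parameter. We show that this cannot be avoided, assuming that it is hard to detect a planted near-root of subquadratically many random quadratic forms. For long polynomial horizons, the optimal polynomial-time regret is $d^{2\pm o(1)}\sqrt T$, the rate obtained by ignoring the rank. This holds at rank one for general arm sets and at rank two for well-conditioned ones. We also give a polynomial-time algorithm with unconditional guarantees. It shows that, for general arm sets, low rank stops helping at horizon $d^{5\pm o(1)}$. It also improves the dependence on the smallest singular value $\omega$ from $\omega^{-1/2}$ to $\omega^{-1/3}$.

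## 1 Introduction

Matrix bandits model sequential decisions whose rewards depend on interactions between two groups of features, such as those of users and items. Treating the $d\times d$ parameter as a vector gives regret $\widetilde O(d^2\sqrt T)$ (Abbasi-Yadkori et al., 2011), and this rate can be reached efficiently (see, e.g., Gopalan, 2027). The purpose of a low-rank model is to do better.

Statistically, this is possible. The LowLOC algorithm of Lu et al. (2021) has regret $\widetilde O(d^{3/2}\sqrt{rT})$ on every bounded arm set, and the same paper proves a lower bound of $\Omega(dr\sqrt T)$. However, LowLOC maintains weights on an exponentially large net of matrices.

Efficient methods mostly follow Jun et al. (2019), who first estimate the singular subspaces and then run a linear bandit algorithm. Lu et al. (2021) and Kang et al. (2022) extended this approach to general matrix arms. They need a well-conditioned exploration distribution, and their regret grows like $1/\omega$, where $\omega$ is the smallest nonzero singular value of the parameter. Jang et al. (2024) improved this factor to $\omega^{-1/2}$, and also gave a $T^{2/3}$ bound that is free of $\omega$. Sharper results are known when the arms are all the unit rank-one matrices (Huang et al., 2021; Blanchard et al., 2026).

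Lu et al. (2021) left open whether an efficient algorithm can match LowLOC without a dependence on $1/\omega$. We answer this question negatively under an average-case hardness assumption. Our contributions are as follows.

- **A tight computational lower bound.** For polynomial horizons $T\ge d^{10}$, no polynomial-time algorithm has regret $d^{2-c}\sqrt T$ for any $c>0$, even at rank two with a well-conditioned arm set. For arbitrary arm sets, this holds at rank one and from $T=d^5$ onwards. Optimizing over our arm sets is easy, so the hardness comes from learning.
- **An efficient algorithm for arbitrary arm sets.** We obtain regret $\widetilde O((d^3r)^{1/4}T^{3/4})$ with no conditioning assumption. At fixed rank, this meets the lower bound at $T=d^5$.
- **Better rates for well-conditioned arm sets.** At fixed rank, the same algorithm has regret $\widetilde O(d^{6/5}T^{3/5})$ or $\widetilde O(\omega^{-1/3}d^{3/2}\sqrt T)$, depending on its inputs. The lower bound shows that a factor of $\omega^{-1/5+o(1)}$ is necessary.

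**Table 1.** Regret at fixed rank, up to logarithmic factors in upper bounds and $d^{o(1)}$ factors in lower bounds. "Conditioned" means that $\kappa$ in Definition 1 is constant. The bounds of Jang et al. depend on the arm set, and we list their worst case. Lower bounds use Assumption 1.

| Work | Regret | Arm set | Time |
|---|---|---|---|
| Lu et al. (2021) | $d^{3/2}\sqrt T$ | arbitrary | exponential |
| Ignoring the rank | $d^2\sqrt T$ | arbitrary | polynomial |
| **This paper** | $d^{3/4}T^{3/4}$ | arbitrary | polynomial |
| **This paper, lower bound** | $d^2\sqrt T$ for $T\ge d^5$ | arbitrary | polynomial |
| Lu et al. (2021) | $\omega^{-1}d^{3/2}\sqrt T$ | conditioned | polynomial |
| Jang et al. (2024) | $dT^{2/3}$ or $\omega^{-1/2}d^{3/2}\sqrt T$ | conditioned | polynomial |
| **This paper** | $d^{6/5}T^{3/5}$ or $\omega^{-1/3}d^{3/2}\sqrt T$ | conditioned | polynomial |
| **This paper, lower bound** | $d^2\sqrt T$ for $T\ge d^{10}$ | conditioned | polynomial |

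The closest hardness results are those of Buhai et al. (2024) and Kelner et al. (2024) for offline sparse regression. The idea of hiding a structured parameter near the kernel of a Gaussian design is theirs. We apply it to rank-one matrices, where it leads to the random quadratic systems studied by Hsieh and Kothari (2022).

## 2 Preliminaries

**Notations.** We identify $d\times d$ matrices with vectors in $\mathbb R^{d^2}$ and write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm nuc}$. We write $X\otimes X$ for the $d^2\times d^2$ outer product, and $\|X\|_V^2=\langle X,VX\rangle$. Throughout, $\ell=\log(edT)$, the letters $C,C_0,C_1,C_2$ denote absolute constants, and $\widetilde O$ hides powers of $\ell$.

**Low-Rank Matrix Bandits.** The learner knows a fixed compact set $\mathcal A$ of matrices with $\|X\|_F\le1$. In round $t$, it chooses $X_t\in\mathcal A$ and observes $y_t=\langle X_t,\Theta^*\rangle+\epsilon_t$. Here $\|\Theta^*\|_F\le1$, and $\epsilon_t$ is conditionally $1$-sub-Gaussian. The gap of an arm and the regret are
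$$
g(X)=\max_{X'\in\mathcal A}\langle X'-X,\Theta^*\rangle\in[0,2],\qquad \mathrm{Regret}(T)=\sum_{t=1}^Tg(X_t).
$$

**Definition 1.** The class $\mathcal I(d,r,\kappa,\omega)$ consists of the instances in which:

1. $\Theta^*$ has rank at most $r$, and its nonzero singular values are at least $\omega$;
2. the learner is given a distribution $\pi_0$ on $\mathcal A$ with $\mathbb E_{\pi_0}[X\otimes X]\succeq(\kappa/d^2)I$.

Taking traces shows that $\kappa\le1$. Setting $\kappa=0$ or $\omega=0$ removes the corresponding requirement. The learner knows $T,r,\kappa$ and $\omega$.

**Computation.** Polynomial time means polynomial in $d$, $T$ and the description of $\mathcal A$. We use real arithmetic and treat spectral decompositions and convex programs as solved exactly. Algorithms may sample from $\pi_0$ and maximize a quadratic function over $\mathcal A$. For an explicit finite union of points and ellipsoids, this maximization reduces to trust-region subproblems, which are efficiently solvable (Moré and Sorensen, 1983). All our hard instances have this form.

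**Random Quadratic Systems.** The lower bound starts from the following testing problem.

**Definition 2.** Under $\mathbb Q$, the matrices $G_1,\dots,G_n\in\mathbb R^{p\times p}$ have independent $N(0,1)$ entries. Under $\mathbb P$, we draw $G_1',\dots,G_n'$ from $\mathbb Q$, draw an independent uniform unit vector $u\in\mathbb R^p$, and set
$$
G_i=G_i'-(1-p^{-3})(u^\top G_i'u)\,uu^\top .
$$
Thus, under $\mathbb P$, the values $u^\top G_iu$ are independent $N(0,p^{-6})$ variables.

**Assumption 1.** For every fixed $\eta\in(0,1)$ and $n=\lfloor p^{2-\eta}\rfloor$, no randomized polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with both error probabilities tending to zero.

This assumption is a conjecture, and we do not derive it from a worst-case problem. Hsieh and Kothari (2022) gave evidence that efficient algorithms need nearly $p^2$ equations, including a low-degree lower bound for a close variant of Definition 2. Appendix E verifies the low-degree bound for our version.

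**Proposition 2.1.** *Let $n=\lfloor p^{2-\eta}\rfloor$ and $D=o(p^\eta)$. Uniformly over polynomials $f$ of degree at most $D$,*
$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.
$$

## 3 Main results

Our algorithm uses the rank only through a convex set that is likely to contain $\Theta^*$.

**Definition 3.** A *$(k,B)$-set* is a set of the form
$$
\mathcal C=\{\Theta:\|\Pi(\Theta-\Theta_0)\|_{\rm nuc}\le B\},
$$
where $\Pi$ is an orthogonal projection on $\mathbb R^{d^2}$ whose kernel has dimension at most $k$.

### 3.1 Oracle inequality

Given a batch of observations, let
$$
V=I+\sum_tX_t\otimes X_t,\qquad \widetilde\Theta=V^{-1}\sum_ty_tX_t.
$$
For $\tau>0$, obtain $V_\tau$ from $V$ by replacing every eigenvalue $\lambda$ with $\min\{\lambda,\tau\}$. Our estimator is
$$
\widehat\Theta=\operatorname*{argmin}_{\Theta\in\mathcal C}\|\Theta-\widetilde\Theta\|_{V_\tau}.\tag{1}
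$$

**Lemma 3.1 (Oracle Inequality).** *Suppose that the arms of the batch are chosen in advance, and that $\mathcal C$ is a fixed $(k,B)$-set containing $\Theta^*$. With probability at least $1-2/T$,*
$$
\|\widehat\Theta-\Theta^*\|_{V_\tau}^2\le C_1\Big((k+1)\ell+B\sqrt{\tau d\ell}\Big).
$$

**Remark 3.1.** The proof, in Appendix A, follows the slow-rate analysis of nuclear norm estimators (Rohde and Tsybakov, 2011). Clipping the spectrum puts $\tau$ in place of $\|V\|_{\rm op}$ in the noise term. It costs little in prediction, because every arm satisfies
$$
\|X\|_{V_\tau^{-1}}^2\le\|X\|_{V^{-1}}^2+1/\tau.\tag{2}
$$

### 3.2 The general algorithm

Define
$$
\delta_j=2^{2-j},\qquad \tau_j=C_0\ell\left(\frac{k+1}{\delta_j^2}+\frac{B^2d}{\delta_j^4}\right),\qquad \delta_*=d\sqrt{\frac{k+1}T}+\left(\frac{B^2d^3}T\right)^{1/4}.
$$

**Algorithm 1 (Explore, Refine, Commit).** Stop as soon as $T$ rounds have been played.

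1. Draw $T_0$ independent arms from $\pi_0$ and play them. Construct a $(k,B)$-set $\mathcal C$ as specified in Section 4.
2. Set $j=1$ and $\widehat\Theta_1=0$.
3. While $\delta_j>\delta_*$, run phase $j$:
   - Set $V=I$ and $\hat g_j(X)=\max_{X'\in\mathcal A}\langle X'-X,\widehat\Theta_j\rangle$.
   - While some $X\in\mathcal A$ satisfies $\tau_j\|X\|_{V^{-1}}^2>1+(\hat g_j(X)/\delta_j)^2$, play it and add $X\otimes X$ to $V$.
   - Compute $\widehat\Theta_{j+1}$ from the data of this phase by (1), with $\tau=\tau_j$. Increase $j$ by one.
4. Play a maximizer of $\langle X,\widehat\Theta_j\rangle$ in all remaining rounds.

**Remark 3.2.** Each test in the inner loop is one quadratic maximization, and each phase solves one convex program. The algorithm therefore runs in polynomial time. Weighting a design by estimated gaps is an established technique; see Zhu et al. (2022).

### 3.3 Regret analysis

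**Theorem 3.1 (General Upper Bound).** *For every arm set, Algorithm 1 satisfies*
$$
\mathbb E[\mathrm{Regret}(T)]\le2T_0+2T\Pr(\Theta^*\notin\mathcal C)+C\ell^2\Big(d\sqrt{(k+1)T}+d^{3/4}B^{1/2}T^{3/4}\Big).
$$

**Proof Sketch.** Lemma 3.1 and (2) show that each phase halves the additive error of the estimated gaps. A determinant argument bounds the regret of phase $j$ by $4\delta_j\tau_jd^2\ell$. The choice of $\delta_*$ balances these costs against the regret $T\delta_*$ of committing. The full proof is in Appendix B.

### 3.4 The computational lower bound

With the convention $1/0=\infty$, let
$$
L(\kappa)=\min\left\{d^2\sqrt T,\ \ \frac T{\sqrt d},\ \ \Big(\frac d\kappa\Big)^{1/3}T^{2/3},\ \ d^{3/4}\sqrt{\frac T{\kappa\omega}}\right\}.
$$

**Theorem 3.2 (General Lower Bound).** *Suppose that Assumption 1 holds. Let $T\le d^{O(1)}$, $\kappa\in[0,1/64]$ and $\omega\in[0,1/4]$ be efficiently computable functions of $d$, and fix $c>0$. No polynomial-time algorithm satisfies*
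$$
\mathbb E[\mathrm{Regret}(T)]\le d^{-c}L(\kappa)
$$
*on all of $\mathcal I(d,2,\kappa,\omega)$ for all large $d$. Moreover:*

*(i) If $\kappa=0$, the same holds at rank one.*

*(ii) If $\pi_0$ is required to be uniform on the Frobenius sphere of radius $\sqrt\kappa$, the same holds with $L(\kappa d^2)$ in place of $L(\kappa)$.*

**Proof Sketch.** Split each $G_i$ into its traceless part $A_i$ and its trace. The $A_i$ generate an ellipsoid of arms, and the traces determine the simulated rewards. Under $\mathbb P$, these rewards almost exactly match those of a multiple of $uu^\top$, so a good low-rank algorithm learns them. Under $\mathbb Q$, the traces are independent of the arms. The algorithm then faces an unstructured linear bandit in nearly $d^2$ dimensions and cannot learn. We add costly arms to make the set well conditioned, and show that an algorithm with small regret obtains almost no information from them. The full proof is in Appendix C.

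## 4 Applications

We now apply the two theorems under increasingly strong conditioning assumptions. In each corollary, part (a) is unconditional. Part (b) uses Assumption 1 and concerns polynomial-time algorithms and horizons polynomial in $d$. Proofs are in Appendix D.

### 4.1 Arbitrary arm sets

Here we take $T_0=0$. For $\mathcal C$, we use either the nuclear norm ball of radius $\sqrt r$ or the whole space.

**Corollary 4.1.**

*(a) On $\mathcal I(d,r,0,0)$, Algorithm 1 achieves expected regret*
$$
\widetilde O\Big(\min\big\{(d^3r)^{1/4}T^{3/4},\ d^2\sqrt T\big\}\Big).
$$
*(b) For $T\ge d^5$ and $c>0$, regret $d^{2-c}\sqrt T$ is unattainable, even on $\mathcal I(d,1,0,1/4)$.*

**Remark 4.1.** At fixed rank, efficient algorithms can thus beat $d^2\sqrt T$ by a power of $d$ exactly when $T\le d^{5-\Omega(1)}$. The corollary also determines the best guarantee of the form $\widetilde O(T(d^3r/T)^\gamma)$. LowLOC attains $\gamma=1/2$, and Algorithm 1 attains $\gamma=1/4$. Part (b) at $T=d^5$ excludes every $\gamma>1/4$ in polynomial time.

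### 4.2 Well-conditioned arm sets

When $\kappa>0$, exploration shrinks the set $\mathcal C$. As in Jang et al. (2024), we control the error in operator norm.

**Lemma 4.1.** *Let $T_0\ge16d^2\ell/\kappa$. Let $\Theta_0$ be a best rank-$r$ approximation of the least squares estimate from the exploration rounds. With probability at least $1-2/T$,*
$$
\|\Theta_0-\Theta^*\|_{\rm op}\le\varepsilon:=C_2\sqrt{\frac{d^3\ell}{\kappa T_0}}.
$$

We take $\mathcal C$ to be the nuclear norm ball of radius $2r\varepsilon$ around $\Theta_0$.

**Corollary 4.2.**

*(a) On $\mathcal I(d,r,\kappa,0)$, Algorithm 1 achieves expected regret*
$$
\widetilde O\big(\kappa^{-1/5}(d^3r)^{2/5}T^{3/5}+d^2/\kappa\big).
$$
*(b) For $T\ge d^{10}$ and $c>0$, regret $d^{2-c}\sqrt T$ is unattainable on $\mathcal I(d,2,1/64,0)$. For $T\ge d^{14}$, this remains true when $\pi_0$ is uniform on the sphere of radius $1/8$.*

**Remark 4.2.** Lu et al. (2021) assume an exploration distribution whose covariance eigenvalues and sub-Gaussian variance proxy are of order $d^{-2}$. The uniform distribution in part (b) has these properties. Hence the answer to their question is negative under their own conditions: an efficient guarantee of order $\sqrt T$ that is free of $\omega$ must have dimension dependence $d^{2-o(1)}$.

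### 4.3 Well-conditioned parameters

When $\omega>0$, the part of $\Theta^*$ outside the estimated singular subspaces is of second order, as Jun et al. (2019) observed. Let $P_1$ and $P_2$ project onto the orthogonal complements of the column and row spaces of $\Theta_0$.

**Lemma 4.2.** *On the event of Lemma 4.1, $\|P_1\Theta^*P_2\|_{\rm nuc}\le r\varepsilon^2/\omega$.*

We take $\Pi(\Theta)=P_1\Theta P_2$, $k=2dr$ and $B=r\varepsilon^2/\omega$.

**Corollary 4.3.**

*(a) On $\mathcal I(d,r,\kappa,\omega)$, Algorithm 1 achieves expected regret*
$$
\widetilde O\left(\Big(\sqrt r+\Big(\frac r{\kappa\omega}\Big)^{1/3}\Big)d^{3/2}\sqrt T+\frac{d^2}\kappa\right).
$$
*(b) For $\gamma<1/5$, a guarantee of $\widetilde O(\omega^{-\gamma}d^{3/2}\sqrt T)$ on the classes $\mathcal I(d,2,1/64,\omega)$ is unattainable.*

**Remark 4.3.** Our bounds match for long horizons, but not in every regime. The optimal exponent of $1/\omega$ lies in $[1/5,1/3]$. For well-conditioned arm sets, the horizon at which low rank stops helping lies between $d^8$ and $d^{10}$. We do not determine these two values, or the exact regret at shorter horizons.

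## Appendix A. Proof of the Oracle Inequality

### A.1 Technical lemma

Call $\zeta\in\mathbb R^{d^2}$ *$s$-sub-Gaussian* if $\mathbb Ee^{\langle v,\zeta\rangle}\le e^{s^2\|v\|_F^2/2}$ for all $v$.

**Lemma A.1.** *Let $\zeta$ be $s$-sub-Gaussian, and let $P$ be a fixed orthogonal projection of rank at most $k$. Each of the bounds*
$$
\|P\zeta\|_F\le Cs\sqrt{(k+1)\ell},\qquad\|\zeta\|_{\rm op}\le Cs\sqrt{d\ell}
$$
*holds with probability at least $1-1/T$.*

**Proof.** The first norm is at most twice the maximum of $\langle v,\zeta\rangle$ over a $1/2$-net of the unit sphere in the range of $P$, of size at most $5^k$. The second is at most twice the maximum of $\langle xz^\top,\zeta\rangle$ over pairs from a $1/4$-net of the unit sphere of $\mathbb R^d$, of size at most $9^d$ (Vershynin, 2018, Chapter 4). A union bound gives both claims. ∎

### A.2 Proof of Lemma 3.1

We have $V_\tau^{1/2}(\widetilde\Theta-\Theta^*)=\zeta+\beta$, where
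$$
\zeta=V_\tau^{1/2}V^{-1}\sum_t\epsilon_tX_t,\qquad\beta=-V_\tau^{1/2}V^{-1}\Theta^*.
$$
The arms are chosen in advance, $\sum_tX_t\otimes X_t\preceq V$, and $V_\tau\preceq V$. Hence $\zeta$ is $1$-sub-Gaussian. Since $V\succeq I$, we also have $\|\beta\|_F\le1$.

Put $H=\widehat\Theta-\Theta^*$. Both matrices lie in $\mathcal C$, so $\|\Pi H\|_{\rm nuc}\le2B$. The optimality condition for the convex projection (1) gives
$$
\|H\|_{V_\tau}^2\le\langle\zeta+\beta,V_\tau^{1/2}H\rangle.
$$

Let $P$ be the orthogonal projection onto $V_\tau^{1/2}\ker\Pi$. Then $(I-P)V_\tau^{1/2}H=(I-P)V_\tau^{1/2}\Pi H$. Splitting $\zeta$ into $P\zeta$ and $(I-P)\zeta$ yields
$$
\|H\|_{V_\tau}^2\le(\|P\zeta\|_F+1)\|H\|_{V_\tau}+2B\|V_\tau^{1/2}(I-P)\zeta\|_{\rm op}.
$$
Therefore
$$
\|H\|_{V_\tau}^2\le(\|P\zeta\|_F+1)^2+4B\|V_\tau^{1/2}(I-P)\zeta\|_{\rm op}.
$$
The vector in the last norm is $\sqrt\tau$-sub-Gaussian. Lemma A.1 completes the proof. ∎

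## Appendix B. Proof of Theorem 3.1

Exploration costs at most $2T_0$, and the event $\Theta^*\notin\mathcal C$ contributes at most $2T\Pr(\Theta^*\notin\mathcal C)$. Condition on exploration data for which $\Theta^*\in\mathcal C$.

The arms of a phase do not depend on the rewards of that phase. Thus Lemma 3.1 applies to each completed phase, conditionally on its past. There are at most $3\ell$ phases, because $\delta_*\ge T^{-1/2}$. Failures of the lemma therefore add at most $12\ell$ to the expected regret. We assume from now on that there are none.

**Step 1: accuracy of the estimated gaps.** We prove by induction that
$$
|\hat g_j(X)-g(X)|\le\tfrac12(g(X)+\delta_j)\quad\text{for all }X\in\mathcal A.\tag{3}
$$
This holds for $j=1$, since $\hat g_1=0$ and $g\le2=\delta_1$.

Suppose that (3) holds and phase $j$ is completed. Take $C_1\ge1$ and $C_0=(576C_1)^2$. Lemma 3.1 gives
$$
\|\widehat\Theta_{j+1}-\Theta^*\|_{V_{\tau_j}}^2\le\tau_j\delta_j^2/288.
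$$
The stopping rule of the phase and (2) give
$$
\|X\|_{V_{\tau_j}^{-1}}^2\le\frac{2+(\hat g_j(X)/\delta_j)^2}{\tau_j}\le\frac2{\tau_j}\Big(1+\frac{\hat g_j(X)}{\delta_j}\Big)^2.
$$
By Cauchy–Schwarz and then (3),
$$
|\langle X,\widehat\Theta_{j+1}-\Theta^*\rangle|\le\frac{\hat g_j(X)+\delta_j}{12}\le\frac{g(X)+\delta_j}8.\tag{4}
$$

Let $f^*$ be the optimal mean reward. By (4), every arm has estimated reward at most $f^*+\delta_j/8$, and an optimal arm has estimated reward at least $f^*-\delta_j/8$. Consequently,
$$
|\hat g_{j+1}(X)-g(X)|\le\frac{g(X)+2\delta_j}8\le\tfrac12(g(X)+\delta_{j+1}).
$$
This completes the induction.

**Step 2: regret of a phase.** Consider the rounds of phase $j$, whether or not it is completed. Put $x_t=\hat g_j(X_t)/\delta_j$, and let $V_t$ be the matrix $V$ just before round $t$. By (3) and the selection rule,
$$
g(X_t)\le\delta_j(1+2x_t)\le2\delta_j(1+x_t^2)\le2\delta_j\tau_j\|X_t\|_{V_t^{-1}}^2.
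$$
We have $\|X_t\|_{V_t^{-1}}^2\le1$, and $z\le2\log(1+z)$ on $[0,1]$. The matrix determinant lemma then gives, for the final matrix $V$ of the phase,
$$
\sum_t\|X_t\|_{V_t^{-1}}^2\le2\log\det V\le2d^2\ell.
$$
The phase thus costs at most $4\delta_j\tau_jd^2\ell$.

**Step 3: summation.** Summing two geometric series, all phases together cost at most
$$
8C_0d^2\ell^2\left(\frac{k+1}{\delta_*}+\frac{B^2d}{\delta_*^3}\right)\le16C_0\ell^2T\delta_*.
$$
The committed arm has $\hat g_j=0$, so (3) bounds its gap by $\delta_j\le\delta_*$. Finally,
$$
T\delta_*=d\sqrt{(k+1)T}+d^{3/4}B^{1/2}T^{3/4}.
$$
This proves the theorem. ∎

## Appendix C. Proof of Theorem 3.2

We may assume $c<2$. Suppose that an algorithm has the stated guarantee. We construct a test that contradicts Assumption 1 with $\eta=c/2$.

### C.1 Notations and the test

Let $d=p+2$, $n=\lfloor p^{2-\eta}\rfloor$ and $L=L(\kappa)$. Set
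$$
b=d^{-\eta}\frac{L\sqrt d}T,\qquad s=\frac b{6p^{3/2}},\qquad\rho=s\sqrt n.
$$
Then $T\rho\asymp d^{-3\eta/2}L$, so the assumed regret bound $d^{-2\eta}L$ is $o(T\rho)$. Since $L\le T/\sqrt d$, we have $b\le1/4$ for large $d$. The inequality $L\le d^2\sqrt T$ gives
$$
\frac{T\rho^2}{n^2}=O(d^{-\eta}),\qquad Tb^2p^{-6}=O(d^{-1}).\tag{5}
$$
The last two terms in the definition of $L$ give
$$
\frac{T\rho\,\kappa b^2}{d^2}=O(d^{-7\eta/2}),\qquad\frac{T\rho\,\kappa\omega b}{d^2}=O(d^{-5\eta/2}).\tag{6}
$$

Given $G_1,\dots,G_n$, define
$$
A_i=G_i-\frac{\operatorname{tr}G_i}pI_p,\qquad\xi_i=-\frac{\operatorname{tr}G_i}{\sqrt p},\qquad\tilde\mu=s\xi\in\mathbb R^n.
$$
Let $\mathbf A$ be the $n\times p^2$ matrix with rows $A_i$. The test outputs $\mathbb Q$ if $\|\mathbf A\|_{\rm op}>3p$.

Otherwise, pad each $A_i$ with two zero rows and two zero columns. Draw an independent, uniformly random orthonormal basis $Z_1,\dots,Z_{d^2}$ of $\mathbb R^{d\times d}$. The arm set consists of the ellipsoid
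$$
X(a)=\tfrac12e_de_d^\top+\frac1{6p}\sum_{i=1}^na_iA_i,\qquad\|a\|_2\le1,
$$
together with the *probes* $\pm\sqrt\kappa Z_l$. All arms have Frobenius norm at most one. Let $\pi_0$ be uniform on the probes, so that its second moment is exactly $(\kappa/d^2)I$.

Put $\Theta^\circ=\frac12e_de_d^\top+\omega e_{p+1}e_{p+1}^\top$. The test runs the algorithm on this arm set, with independent $N(0,1)$ noise and the following mean rewards:

- the arm $X(a)$ has mean $\frac14+\langle a,\tilde\mu\rangle$;
- a probe $X$ has mean $\langle X,\Theta^\circ\rangle$.

The $A_i$ are almost surely linearly independent, so $a$ can be recovered from $X(a)$. Write $a_t$ for the vector played in round $t$, with $a_t=0$ on probe rounds and after any stop.

The test stops and outputs $\mathbb Q$ if the algorithm requests more than $T\rho$ probes, returns an invalid arm, or exceeds its time bound. If all $T$ rounds are completed, it outputs $\mathbb P$ exactly when
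$$
S:=\sum_{t=1}^T\langle a_t,\tilde\mu\rangle\ge T\rho/2.
$$
This test runs in time polynomial in $p$.

### C.2 The null case

Under $\mathbb Q$, the trace and the traceless part of $G_i$ are independent. Hence $\tilde\mu\sim N(0,s^2I_n)$ is independent of the arm set, and probes carry no information about it. We use a posterior calculation in the spirit of Rusmevichientong and Tsitsiklis (2010).

Condition on the arm set, the internal randomness of the algorithm, and the transcript. The posterior of $\tilde\mu$ is Gaussian, with some mean $m$ and with covariance
$$
\Gamma=\Big(s^{-2}I+\sum_ta_ta_t^\top\Big)^{-1}.
$$
Since $1-z\le(1+z)^{-1}\le1$ for $z\ge0$,
$$
s^2I-s^4\sum_ta_ta_t^\top\preceq\Gamma\preceq s^2I.
$$
It follows that $\mathbb E\|m\|_2^2=ns^2-\mathbb E\operatorname{tr}\Gamma\le s^4T$.

The vector $W=\sum_ta_t$ is determined by the conditioning, and $\|W\|_2\le T$. Therefore
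$$
\mathbb ES^2=\mathbb E\big[\langle W,m\rangle^2+W^\top\Gamma W\big]\le T^2(s^4T+s^2)=(T\rho)^2\Big(\frac{T\rho^2}{n^2}+\frac1n\Big).
$$
By (5) and Markov's inequality, the test outputs $\mathbb P$ with probability $o(1)$.

### C.3 The planted case

**Step 1: a valid bandit instance.** Pad $u$ with two zeros, and define
$$
w=\sqrt\omega\,e_{p+1}+\sqrt b\,u,\qquad\Theta^*=\tfrac12e_de_d^\top+ww^\top.
$$
The nonzero singular values of $\Theta^*$ are $1/2$ and $\omega+b$, and $\|\Theta^*\|_F\le1$. Thus, whenever $\|\mathbf A\|_{\rm op}\le3p$, this parameter and our arm set form an instance in $\mathcal I(d,2,\kappa,\omega)$.

Write $u^\top G_iu=p^{-3}z_i$, where $z\sim N(0,I_n)$. Since $\|u\|_2=1$,
$$
u^\top A_iu=\xi_i/\sqrt p+p^{-3}z_i.
$$
The true mean reward of $X(a)$ is therefore $\frac14+\langle a,\mu\rangle$, where
$$
\mu=\tilde\mu+\frac b{6p^4}z.
$$
The true and simulated means of a probe $X$ differ by $\langle X,M\rangle$, where $M=\Theta^*-\Theta^\circ$ and $\|M\|_F^2=b^2+2\omega b$.

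**Step 2: a high probability event.** With probability $1-o(1)$, all of the following hold:
$$
\|\mathbf A\|_{\rm op}\le3p,\qquad\|\mu-\tilde\mu\|_2\le bp^{-3},\qquad\|\tilde\mu\|_2\ge0.9\rho,\qquad\max_l\langle Z_l,M\rangle^2\le\frac{8\log d}{d^2}\|M\|_F^2.\tag{7}
$$
We verify these in order.

- Given $u$, the matrix $\mathbf A$ is a standard Gaussian $n\times p^2$ matrix times a contraction. Its norm is at most $\sqrt n+2p\le3p$, except with probability $e^{-p^2/2}$.
- The second bound follows from $\|z\|_2\le6p$, which holds with probability $1-o(1)$.
- The $\xi_i$ are independent centered Gaussians with variance $1-(1-p^{-6})/p$. This gives the third bound.
- The basis is independent of $M$. The spherical tail bound $\Pr(|\langle Z_l,M\rangle|>t\|M\|_F)\le2e^{-d^2t^2/2}$ and a union bound give the fourth.

Fix an outcome satisfying (7). All estimates below are uniform over such outcomes.

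**Step 3: the algorithm on the true instance.** The optimal reward is $\frac14+\|\mu\|_2$, while a probe has mean reward at most $\sqrt\kappa\le1/8$. If $N$ probes are played, then
$$
\mathrm{Regret}(T)\ge\Big(T\|\mu\|_2-\sum_t\langle a_t,\mu\rangle\Big)+\frac N8.
$$
Both terms on the right are nonnegative. The expected regret is $o(T\rho)$, so Markov's inequality gives $\mathrm{Regret}(T)\le T\rho/10$ with probability $1-o(1)$. On this event, $N\le T\rho$ and
$$
S\ge T\|\tilde\mu\|_2-2Tbp^{-3}-T\rho/10\ge T\rho/2
$$
for large $d$, because $bp^{-3}=o(\rho)$. If it used the true rewards, the test would thus output $\mathbb P$ with probability $1-o(1)$.

**Step 4: true and simulated rewards.** Apply the stopping rule of the test to both reward processes. Each process answers at most $T$ ellipsoid arms and at most $T\rho$ probes, and both use unit Gaussian noise. By the chain rule and (7), the Kullback–Leibler divergence between the two transcripts is at most
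$$
\frac12Tb^2p^{-6}+\frac12T\rho\cdot\frac{8\kappa(b^2+2\omega b)\log d}{d^2}.\tag{8}
$$
This is $o(1)$ by (5) and (6). By Pinsker's inequality, the actual test also outputs $\mathbb P$ with probability $1-o(1)$. Together with Section C.2, this contradicts Assumption 1.

### C.4 The two variants

For (i), remove the probes, let $\pi_0$ be the point mass at $X(0)$, and take $\Theta^*=ww^\top$. Remove the constant $1/4$ from the simulated rewards. The rest of the argument is unchanged.

For (ii), replace the probes by the Frobenius ball of radius $\sqrt\kappa$, and let $\pi_0$ be uniform on its boundary. Its second moment is again $(\kappa/d^2)I$. Every probe $X$ now satisfies $\langle X,M\rangle^2\le\kappa\|M\|_F^2$, so the second term of (8) becomes $\frac12T\rho\,\kappa(b^2+2\omega b)$. Taking $L=L(\kappa d^2)$ gives (6) with $\kappa d^2$ in place of $\kappa$, which makes this term $o(1)$. ∎

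## Appendix D. Proofs for the Applications

### D.1 Proof of Corollary 4.1

We have $\|\Theta^*\|_{\rm nuc}\le\sqrt r$. Theorem 3.1 with $\Pi=I$, $\Theta_0=0$, $k=0$ and $B=\sqrt r$ gives regret $\widetilde O(d\sqrt T+(d^3r)^{1/4}T^{3/4})$. The second term dominates when $T\ge d$. For $T<d$, the trivial bound $2T$ suffices. Taking instead $\Pi=0$, $k=d^2$ and $B=0$ gives $\widetilde O(d^2\sqrt T)$.

For (b), apply Theorem 3.2(i). When $T\ge d^5$, we have $L(0)=d^2\sqrt T$. ∎

### D.2 Proof of Lemma 4.1

We use the matrix Chernoff bound (Tropp, 2012). For independent $q\times q$ matrices $0\preceq Y_t\preceq I$ with $\sum_t\mathbb EY_t\succeq\lambda I$, it states that
$$
\Pr\Big(\lambda_{\min}\Big(\sum_tY_t\Big)\le\lambda/2\Big)\le qe^{-\lambda/8}.
$$
Take $Y_t=X_t\otimes X_t$ and $\lambda=\kappa T_0/d^2\ge16\ell$. The failure probability is at most $1/T$.

On the complementary event, conditionally on the arms, the least squares error is $\sqrt{2/\lambda}$-sub-Gaussian. By Lemma A.1, its operator norm is at most $\varepsilon/2$ with probability at least $1-1/T$. The rank-$r$ truncated singular value decomposition $\Theta_0$ is at least as close to the least squares estimate, in operator norm, as $\Theta^*$ is. The triangle inequality finishes the proof. ∎

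### D.3 Proof of Corollary 4.2

The matrix $\Theta_0-\Theta^*$ has rank at most $2r$, so $\Theta^*\in\mathcal C$ on the event of Lemma 4.1. Theorem 3.1 bounds the expected regret by
$$
\widetilde O\Big(T_0+d\sqrt T+\frac{r^{1/2}d^{3/2}T^{3/4}}{(\kappa T_0)^{1/4}}\Big).
$$
Part (a) follows by taking
$$
T_0=\big\lceil\kappa^{-1/5}(d^3r)^{2/5}T^{3/5}+16d^2\ell/\kappa\big\rceil.
$$
If $T_0\ge T$, the claim is trivial.

For (b), take $\kappa=1/64$ and $\omega=0$ in Theorem 3.2. Then $L(\kappa)=d^2\sqrt T$ for $T\ge d^{10}$, and $L(\kappa d^2)=d^2\sqrt T$ for $T\ge d^{14}$. ∎

### D.4 Proof of Lemma 4.2

Let $(\Theta^*)^+$ be the pseudoinverse of $\Theta^*$. Since $P_1\Theta_0=0$ and $\Theta_0P_2=0$,
$$
P_1\Theta^*P_2=P_1(\Theta^*-\Theta_0)(\Theta^*)^+(\Theta^*-\Theta_0)P_2.
$$
This matrix has rank at most $r$ and operator norm at most $\varepsilon^2/\omega$. ∎

### D.5 Proof of Corollary 4.3

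The kernel of $\Pi$ has dimension at most $2dr$, and $\Pi\Theta_0=0$. By Lemma 4.2 and Theorem 3.1, the expected regret is
$$
\widetilde O\Big(T_0+d^{3/2}\sqrt{rT}+d^{9/4}T^{3/4}\sqrt{\frac r{\kappa\omega T_0}}\Big).
$$
Part (a) follows by taking
$$
T_0=\Big\lceil\Big(\frac r{\kappa\omega}\Big)^{1/3}d^{3/2}\sqrt T+\frac{16d^2\ell}\kappa\Big\rceil.
$$
Again, the claim is trivial if $T_0\ge T$.

For (b), take $T=d^{10}$, $\kappa=1/64$ and $\omega=d^{-5/2}$, so that $L(\kappa)=d^2\sqrt T$. The proposed guarantee equals $\widetilde O(d^{3/2+5\gamma/2}\sqrt T)$. For $\gamma<1/5$, this contradicts Theorem 3.2. ∎

## Appendix E. Proof of Proposition 2.1

We use the following identity of Bandeira et al. (2020). Consider testing $n$ samples from $N(0,I+\beta vv^\top)$ against $n$ samples from $N(0,I)$, where $v$ is a random unit vector and $\beta\in(-1,0)$. Let $\Lambda^{\le D}$ be the orthogonal projection of the likelihood ratio onto the polynomials of degree at most $D$ in $L^2(\mathbb Q)$. For an independent copy $v'$ of $v$,
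$$
\|\Lambda^{\le D}\|^2=\sum_{j=0}^{\lfloor D/2\rfloor}\binom{n/2+j-1}j\beta^{2j}\,\mathbb E\langle v,v'\rangle^{2j}.
$$

Definition 2 is the case $v=uu^\top$ and $\beta=-(1-p^{-6})$. The moments of the uniform distribution on the sphere give
$$
\mathbb E\langle v,v'\rangle^{2j}=\mathbb E\langle u,u'\rangle^{4j}\le(4j/p)^{2j}.
$$
For $1\le j\le D\le n$, the binomial coefficient is at most $(2en/j)^j$. Hence
$$
\|\Lambda^{\le D}\|^2-1\le\sum_{j\ge1}\Big(\frac{32eDn}{p^2}\Big)^j=o(1).
$$
Finally, $\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\langle\Lambda^{\le D}-1,\,f-\mathbb E_{\mathbb Q}f\rangle_{L^2(\mathbb Q)}$, and the claim follows from Cauchy–Schwarz. ∎
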